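\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\LOO}{\widehat L^{\mathrm{LOO}}_S}
\newcommand{\Lopt}{\widehat L^{*}_S}

\title{The Minimax Leave One Out Rate for Arbitrary Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider leave-one-out prediction with $M$ experts under an arbitrary loss with values in $[0,B]$. No order, metric, or convex structure is assumed on the predictions or the labels. We construct a deterministic proper rule whose average loss on every sample of size $n$ exceeds that of the best expert by
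\[
 O\Bigl(B\sqrt{\frac{\log M}{n}}\Bigr).
\]
This rate is minimax optimal, even among randomized rules. It was previously known for real-valued predictions with a loss that is monotone in the absolute error. The bound follows from a general reduction: every randomized online rule can be replaced by a deterministic leave-one-out rule, at a cost comparable to the deviation term in Bernstein's inequality. The reduction also gives the optimal small-loss rate whenever the loss budget is at least $B/\mathrm{poly}(M)$. For infinite classes whose losses have pseudo-dimension $d$, the same method gives excess loss $Bd/\sqrt n$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Consider a table with $n$ rows and $M$ columns and entries in $[0,1]$, in which row $i$ lists the losses of $M$ experts on observation $i$. For each $i$, a learner is shown all rows except the $i$th, names a column, and pays the hidden entry of that column. Can a deterministic learner pay almost as little as the cheapest column, on every table? A randomized learner can. Exponential weights~\cite{freund} read only the earlier rows and have expected total excess $O(\sqrt{n\log M})$. The obvious deterministic rule, which names the column that is cheapest on the visible rows, fails already for two columns of complementary bits with equal sums. It pays one in every row.

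This is transductive leave-one-out (LOO) prediction with a general loss. Deterministic rules have been found for successively larger families of losses. For binary classification with VC dimension $d$, the one-inclusion rule of Haussler, Littlestone, and Warmuth~\cite{hlw} makes at most $d$ mistakes on realizable samples. If the best classifier errs $k$ times, Long~\cite{long} guarantees $O(k+d)$ mistakes, and Mathiasen, Qian, and Zhivotovskiy~\cite[Theorem~2]{mqz} guarantee $k+O(\sqrt{kd}+d)$. For convex losses one can average the predictions of the experts. This leads to the multiplicative oracle inequality of Qian and Xu~\cite[Corollary~10]{qx} and, under strong convexity, to the fast rate of H{\o}gsgaard, Rebeschini, and Wegel~\cite[Proposition~3]{hrw}.

Gao and Qian~\cite[Theorems~2.2 and~2.3]{gq} removed convexity. Their predictions and labels lie in $[0,1]$, and their loss is a continuous nondecreasing function of the absolute error, vanishing at zero, with maximum $B$. On samples where the best expert has average loss at most $r$, they showed that the minimax average excess of deterministic proper rules has order
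\begin{equation}\label{eq:rate}
 \min\Bigl\{B,\ \sqrt{\frac{Br\log M}{n}}+\frac{B\log M}{n}\Bigr\}.
\end{equation}
Both halves of their proof use the order of the line. At small loss scales, a sum of ranks moves the prediction toward the hidden label. At large scales, monotonicity limits the number of rounded loss vectors, so that the Koml\'os bound~\cite{kl} can be applied.

Many losses have no such order. Examples are cost-sensitive classification, nonconvex losses of vector-valued predictions, and prediction with several correct answers~\cite{rst,hmpsw}. In the last example the label is a set $y$ and the loss of $u$ is $\one\{u\notin y\}$, so every table of bits occurs. The same problem appears in auction design, where an offer that ignores the bidder's own report is a LOO prediction. Aggarwal et al.~\cite{aggarwal} and Ben-Zwi, Newman, and Wolfovitz~\cite{bnw} derandomized auctions for one good, where a bid is again a single number. Applied directly to a general table, the local lemma and discrepancy bounds pay at least the logarithm of the number of possible rows, which has order $M$. We know of no earlier deterministic bound for general tables that is nontrivial when $n<M$.

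We show that no structure is needed. For every loss with values in $[0,B]$ and every class of $M$ experts, one deterministic proper rule $A$ satisfies
\[
 \LOO(A)-\Lopt\le 2^{17}B\sqrt{\frac{\log M}{n}}
\]
on every sample $S$. Here $\LOO(A)$ and $\Lopt$ are the average losses of the rule and of the best expert. The same rule attains the rate \eqref{eq:rate} when $r\ge B/\mathrm{poly}(M)$ or $n\le\mathrm{poly}(M)$. In the remaining range it attains \eqref{eq:rate} with $\log(nM)$ in place of $\log M$. These bounds come from a reduction that applies to every randomized online rule. We also treat infinite classes, again for an arbitrary bounded loss.

The proofs use no discrepancy theorem. The predictor at coordinate $i$ does not know which expert is best there, so it replays the earlier coordinates once for each of the $M$ possible answers. We arrange that these replays are independent. If one of them has been unusually unlucky, the predictor acts as though that replay were the true one. A large excess can then grow only when two independent replays are both unlucky. The excess therefore has a doubly exponential tail, which survives a union bound over all rounded tables. The squaring of tail probabilities is the layered induction of Azar, Broder, Karlin, and Upfal~\cite{abku}, and repairing rare failures of a random assignment is in the spirit of Beck~\cite{beck}. Letting the other labels act as a seed, and keeping a score for each possible seed, are ideas of~\cite{gq}, related to the hat puzzles of~\cite{aggarwal}. A union bound over inputs also turns randomized online algorithms into algorithms with short advice; see~\cite{mikkelsen}. That advice depends on the hidden label, so a LOO rule cannot compute it.

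\section{Problem setup}

\subsection{Settings and notations}

Let $n\ge2$, let $\mathcal U$ be any set of predictions, and let $\mathcal Y$ be any measurable space of labels. A \emph{bounded loss} is a map $\ell:\mathcal U\times\mathcal Y\to[0,B]$, with $B>0$, that is measurable in the label. A \emph{class} $\F=(f^{(1)},f^{(2)},\ldots)$ is a finite or countably infinite sequence of maps $[n]\to\mathcal U$, called experts. For a sample $S=((i,y_i))_{i=1}^n$, write $y_{-i}=(y_j)_{j\ne i}$ and
\[
 \ell_{i,a}=\frac{\ell(f^{(a)}(i),y_i)}{B}\in[0,1],
 \qquad L_n^*=\inf_a\sum_{i=1}^n\ell_{i,a}.
\]
A \emph{deterministic proper LOO rule} $A$ chooses an expert index $a_i=a_i(y_{-i})$ measurably at each coordinate and predicts $f^{(a_i)}(i)$. It may depend on $n$, $\F$, and $\ell$. We compare
\[
 \LOO(A)=\frac Bn\sum_{i=1}^n\ell_{i,a_i}
 \qquad\text{with}\qquad \Lopt=\frac BnL_n^*.
\]
For a class of $M$ experts, a \emph{randomized online rule} is a sequence of probability vectors $p_i$ on $[M]$, where $p_i$ is a measurable function of $y_1,\ldots,y_{i-1}$. Its means and variances on $S$ are
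\begin{equation}\label{eq:hv}
 h_i=\sum_ap_{i,a}\ell_{i,a},\qquad
 v_i=\sum_ap_{i,a}(\ell_{i,a}-h_i)^2,\qquad
 V=\sum_{i=1}^nv_i\le\frac n4.
\end{equation}
An interval is a set of consecutive coordinates. We write $\log$ for the natural logarithm and read $x\log(c/x)$ as zero at $x=0$. The letter $C$ denotes universal constants.

\subsection{Main results}

The first theorem says that access to the later labels can replace randomness.

\begin{theorem}[From online rules to LOO rules]\label{thm:online}
Fix a bounded loss, a class of $M\ge2$ experts, and a randomized online rule. There is a deterministic proper LOO rule such that, on every sample,
\[
 \sum_{i=1}^n\ell_{i,a_i}\le\sum_{i=1}^nh_i
 +2^8\Bigl(\sqrt{V\log\frac{nM}{V}}+\log(nM)\Bigr).
\]
\end{theorem}

Applying it to exponential weights gives our main bound.

\begin{theorem}[Arbitrary bounded losses]\label{thm:experts}
For every bounded loss and every class of $M\ge2$ experts, there is a deterministic proper LOO rule $A$ such that, on every sample,
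\begin{equation}\label{eq:experts}
 \LOO(A)-\Lopt\le2^{15}B\Bigl(\sqrt{\frac{w\log(M/w)}{n}}+\frac{\log(nM)}{n}\Bigr),
 \qquad w=\frac{\Lopt}{B}\Bigl(1-\frac{\Lopt}{B}\Bigr).
\end{equation}
In particular, the excess never exceeds $2^{17}B\sqrt{(\log M)/n}$.
\end{theorem}

This is optimal for every loss that contains a binary decision.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Suppose that there are predictions $u_0,u_1$ and labels $t_0,t_1$ with $\ell(u_j,t_k)=B\,\one\{j\ne k\}$. Let $M\ge2$, $c\ge1$, and $r\in[0,B]$, and assume that $r\ge BM^{-c}$ or $n\le M^c$. Then
\[
 \sup_{\F}\ \inf_{A}\ \sup_{S:\,\Lopt\le r}\bigl(\LOO(A)-\Lopt\bigr)
 \asymp\min\Bigl\{B,\ \sqrt{\frac{Br\log M}{n}}+\frac{B\log M}{n}\Bigr\},
\]
where $\F$ ranges over classes of $M$ experts and $A$ over deterministic proper LOO rules. The constants depend only on $c$. The lower bound also holds for the expected loss of randomized proper rules. For $r=B$, the order is $B\min\{1,\sqrt{(\log M)/n}\}$ for all $n,M\ge2$.
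\end{theorem}

For infinite classes, call a set of experts \emph{$\alpha$-separated} on $S$ if $\max_i|\ell_{i,a}-\ell_{i,a'}|>\alpha$ for all distinct members $a,a'$.

\begin{theorem}[Infinite classes]\label{thm:infinite}
Fix a bounded loss, a class, and $\alpha>0$. Let $D\ge1$ be an integer such that, on every sample, every $\alpha$-separated set has at most $2^D$ members. There is a deterministic proper LOO rule $A$ such that, on every sample,
\[
 \LOO(A)-\Lopt\le2B\alpha+\frac{CBD\log^4n}{\sqrt n}.
\]
In particular, if the functions $(i,y)\mapsto\ell(f(i),y)$, $f\in\F$, have pseudo-dimension $d\ge1$, then excess loss $CBd(\log^5n)/\sqrt n$ is attainable.
\end{theorem}

\subsection{Proof architecture}

Section~\ref{sec:weights} records two facts about exponential weights. Section~\ref{sec:tree} introduces the tree of replays and proves the doubly exponential tail bound and the rounding lemma. Section~\ref{sec:proofs} proves the three upper bounds. Section~\ref{sec:discussion} proves Theorem~\ref{thm:minimax} and gives an application to auctions. Lemmas~\ref{lem:share} and~\ref{lem:alarm} are needed only for infinite classes.

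\section{Exponential weights}\label{sec:weights}

The first fact is the guarantee for AdaHedge due to de Rooij, van Erven, Gr\"unwald, and Koolen.

\begin{lemma}[{\cite[Theorem~8]{derooij}}]\label{lem:ada}
For $M$ experts there is a randomized online rule such that, on every sample,
\[
 \sum_{i=1}^nh_i-L_n^*\le2\sqrt{\frac{L_n^*(n-L_n^*)}{n}\log M}+\frac{16}{3}\log M+2.
\]
\end{lemma}

The second is the fixed-share bound of Herbster and Warmuth~\cite{hw}, with a small charge for leaving a default expert $0$. Unequal guarantees of this type were studied in~\cite{ekmw}.

\begin{lemma}\label{lem:share}
Let $I\subseteq[n]$ be an interval, let $0<\eta\le1/8$, and let $z_i\in[0,1]^{\{0,\ldots,m\}}$ for $i\in I$. There are probability vectors $q_i$, each determined by the earlier vectors $z_t$, such that for every interval $J\subseteq I$ and every $a\in\{0,\ldots,m\}$,
\[
 \sum_{i\in J}\bigl(\langle q_i,z_i\rangle+\eta(1-q_{i,0})\bigr)
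 \le\sum_{i\in J}z_{i,a}+5\eta|J|\,\one\{a\ne0\}+\frac{\log(4n(m+1))}{\eta}.
\]
\end{lemma}

\begin{proof}
Put $r_{i,a}=z_{i,a}-z_{i,0}+5\eta\one\{a\ne0\}$, so that $r_{i,0}=0$ and $|r_{i,a}|\le2$. Start from the uniform vector and set
\[
 W_i=\sum_aq_{i,a}e^{-\eta r_{i,a}},\qquad
 q_{i+1,a}=\Bigl(1-\frac1n\Bigr)\frac{q_{i,a}e^{-\eta r_{i,a}}}{W_i}+\frac1{n(m+1)}.
\]
Every weight lies between $1/(n(m+1))$ and $1$, and $(1-1/n)^n\ge1/4$. Following the weight of $a$ through $J$ gives
\[
 -\sum_{i\in J}\log W_i\le\eta\sum_{i\in J}r_{i,a}+\log(4n(m+1)).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
 -\log W_i\ge\eta\langle q_i,r_i\rangle-4\eta^2(1-q_{i,0})
 =\eta\bigl(\langle q_i,z_i\rangle-z_{i,0}+\eta(1-q_{i,0})\bigr).
\]
Combining the two displays proves the lemma.
\end{proof}

\section{Rounding on the tree of replays}\label{sec:tree}

Fix an interval $I=\{b+1,\ldots,k\}\subseteq[n]$ and an alphabet $\Sigma$ of size $K\ge2$. The \emph{nodes} are the pairs $(i,\sigma)$ with $b\le i\le k$ and $\sigma=(\sigma_{i+1},\ldots,\sigma_k)\in\Sigma^{k-i}$. Nodes with $i=b$ are leaves. For $i>b$, the children of $(i,\sigma)$ are the $K$ nodes $(i-1,s\sigma)$ with $s\in\Sigma$. The root is $(k,\emptyset)$. Independent random variables are attached to the nodes.

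Fix also \emph{tags} $\tau_i\in\Sigma$ for $i\in I$. In the applications $\tau_i$ is a summary of the label $y_i$. The \emph{true child} of $(i,\sigma)$ is $(i-1,\tau_i\sigma)$. The \emph{path} of a node is obtained by passing repeatedly to the true child. Thus the path of the root consists of the nodes $(i,\tau_{>i})$, where $\tau_{>i}=(\tau_{i+1},\ldots,\tau_k)$. The predictor at coordinate $i$ will know its node on this path, but not which child is the true one.

\begin{lemma}[Doubly exponential tails]\label{lem:square}
Let $x\ge0$. Suppose each node has a real score $X_i(\sigma)$ determined by the random variables in its subtree, and each leaf has score zero. Assume the following at every other node.
\begin{enumerate}
\item[(i)] $\Prob(X_i(\sigma)>x)\le1/(2nK)$.
\item[(ii)] If $X_i(\sigma)>\max\{x+1,X_{i-1}(\tau_i\sigma)\}$, then the true child and at least one other child have score at least $X_i(\sigma)-1$.
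\end{enumerate}
Then $\Prob(X_i(\sigma)>x+r)\le2^{-2^r}/(nK)$ for every node and every integer $r\ge0$.
\end{lemma}

\begin{proof}
Let $P(t)$ be the maximum of $\Prob(X_i(\sigma)>t)$ over all nodes, and let $t\ge x$. If a node has score above $t+1$, consider the node closest to the leaf among the nodes of its path with score above $t+1$. By (ii), its true child and another child both have score above $t$. There are at most $nK$ choices for this node and this other child. Distinct children have disjoint subtrees, so their scores are independent. Hence $nKP(t+1)\le(nKP(t))^2$. By (i) we have $nKP(x)\le1/2$, and the claim follows by induction.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Rounding]\label{lem:round}
Let $0\le b<n$, $M\ge2$, $0<\beta\le1/8$, and $0<\delta\le1$. For every randomized online rule there are measurable choices $a_i(y_{-i})\in[M]$, $b<i\le n$, such that on every sample and for every $b<k\le n$,
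\begin{equation}\label{eq:round}
 \sum_{i=b+1}^k(\ell_{i,a_i}-h_i)
 \le6\beta\sum_{i=b+1}^kv_i+\beta\delta n+\frac{\log(90M/\delta)}{\beta}+11\log(nM).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step one. Pass to finitely many inputs.}
Round each $\ell_{i,a}$ up to a multiple $c_{i,a}$ of $1/n$. Round each $p_{i,a}$ with $a\ge2$ down to a multiple of $1/(nM)$ and give the remaining mass to expert $1$. The resulting vector $\bar p_i$ is within $1/n$ of $p_i$ in total variation. The mean and variance of $c_{i,a}$ under $a\sim\bar p_i$ satisfy
\begin{equation}\label{eq:discretize}
 \bar h_i\le h_i+\frac2n,\qquad
 \bar v_i\le\sum_a\bar p_{i,a}(c_{i,a}-h_i)^2\le v_i+\frac3n.
\end{equation}
Call $(\bar p_i,c_i)_{b<i\le n}$ the \emph{input}. Since $nM\ge4$, the number of inputs is at most
\begin{equation}\label{eq:count}
 \bigl((n+1)(nM+1)\bigr)^{nM}\le(nM)^{2nM}\le2^{(nM)^2}.
\end{equation}

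\medskip\noindent\textbf{Step two. Define a potential.}
Put $x_1=\beta^{-1}\log(32M/\delta)$ and $x_2=x_1+\beta^{-1}-8\ge x_1$, and let
\[
 \Phi(x)=
 \begin{cases}
  \beta e^{\beta(x-x_1)},&x\le x_1,\\
  (x_2+8-x)^{-1},&x_1\le x\le x_2,\\
  \frac18e^{(x-x_2)/8},&x\ge x_2.
 \end{cases}
\]
Then $\Phi(0)=\beta\delta/(32M)$, and $\Phi$ is continuously differentiable with
\[
 \Phi'=\lambda\Phi,\qquad\text{where}\quad
 \lambda=\max\{\beta,\kappa/8\}\le\tfrac18,\quad\kappa=\min\{1,8\Phi\}.
\]
On each piece $\Phi''\le2\lambda^2\Phi$. Both $\lambda$ and $\Phi$ are nondecreasing, with logarithmic derivative at most $1/8$. Since $2e^{3/8}\le3$, we have $\Phi''\le3\lambda(x)\Phi'(x)$ almost everywhere on $(-\infty,x+1]$. For $Z\in[-1,1]$ and $\theta\in[0,1]$, Taylor's formula and $(Z-\theta)^2\le2Z^2+2\theta^2$ give
\begin{equation}\label{eq:taylor}
 \Phi(x+Z-\theta)\le\Phi(x)+\Phi'(x)\Bigl(Z+3\lambda(x)Z^2-\frac\theta2\Bigr).
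\end{equation}

\medskip\noindent\textbf{Step three. Choose an expert at every node.}
Use the tree of $\{b+1,\ldots,n\}$ with $\Sigma=[M]$. Attach to each node two independent uniform variables $U,U'$ on $[0,1]$. The same variables serve all inputs. Given an input, let $\tau_i$ be the first minimizer of $c_{i,a}$, and put $\theta_i=\beta(6\bar v_i+\delta)\in[0,1]$.

Leaves have score zero. At a node $(i,\sigma)$ with $i>b$, say that child $s$ \emph{makes a request} if $U\le8\Phi(X_{i-1}(s\sigma))$. If some child makes a request, let $a_i(\sigma)$ be the first $s$ that maximizes $X_{i-1}(s\sigma)$. Otherwise let $a_i(\sigma)$ be the draw from $\bar p_i$ obtained by inverting its distribution function at $U'$. In both cases set
\begin{equation}\label{eq:score}
 X_i(\sigma)=X_{i-1}(\tau_i\sigma)+c_{i,a_i(\sigma)}-\bar h_i-\theta_i.
\end{equation}
By induction, $X_i(\sigma)$ depends only on the variables in its subtree and on $(\bar p_j,c_j)_{j\le i}$. The choice $a_i(\sigma)$ depends on the input only through $(\bar p_j,c_j)_{j<i}$ and $\bar p_i$.

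\medskip\noindent\textbf{Step four. Bound the expected potential.}
Fix an input. We prove by induction on $i$ that every node satisfies
\begin{equation}\label{eq:potential}
 \E\,\Phi(X_i(\sigma))\le\Phi(0).
\end{equation}
This is clear for leaves. At another node, condition on the score $x$ of the true child, and write $\lambda=\lambda(x)$ and $\kappa=\kappa(x)$. Let $a^\circ$ equal $\tau_i$ if the true child makes a request, and equal the draw from $\bar p_i$ otherwise. Then $a_i(\sigma)=a^\circ$ unless another child makes a request. The scores of the other children are independent of $x$. By the induction hypothesis,
\begin{equation}\label{eq:false}
 \Prob\bigl(a_i(\sigma)\ne a^\circ\mid x\bigr)\le8M\Phi(0)=\frac{\beta\delta}4.
\end{equation}

Let $\chi(Z)=Z+3\lambda Z^2$ and $\gamma=\bar h_i-c_{i,\tau_i}\in[0,1]$. Because $\tau_i$ is a minimizer,
\[
 \bar v_i\le\sum_a\bar p_{i,a}(c_{i,a}-c_{i,\tau_i})^2\le\sum_a\bar p_{i,a}(c_{i,a}-c_{i,\tau_i})=\gamma.
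\]
The true child makes a request with conditional probability $\kappa$. Using $\lambda\le1/8$ and $\lambda\le\beta+\kappa/8$, we obtain
\[
 \E\bigl[\chi(c_{i,a^\circ}-\bar h_i)\mid x\bigr]
 =\kappa(-\gamma+3\lambda\gamma^2)+3(1-\kappa)\lambda\bar v_i
 \le-\frac58\kappa\bar v_i+3\Bigl(\beta+\frac\kappa8\Bigr)\bar v_i\le3\beta\bar v_i.
\]
On $[-1,1]$ the function $\chi$ is increasing, and $\chi(1)-\chi(-1)=2$. By \eqref{eq:false},
\[
 \E\bigl[\chi(c_{i,a_i(\sigma)}-\bar h_i)\mid x\bigr]\le3\beta\bar v_i+\frac{\beta\delta}2=\frac{\theta_i}2.
\]
Now \eqref{eq:taylor} gives $\E[\Phi(X_i(\sigma))\mid x]\le\Phi(x)$, and \eqref{eq:potential} follows.

\medskip\noindent\textbf{Step five. Fix the random variables.}
We apply Lemma~\ref{lem:square} with $K=M$ and $x_3=x_2+8\log n$ in the role of $x$. Since $\Phi(x_3)=n/8$, Markov's inequality and \eqref{eq:potential} give $\Prob(X_i(\sigma)>x_3)\le\beta\delta/(4nM)$. This proves (i).

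For (ii), suppose that $X_i(\sigma)>\max\{x_3+1,X_{i-1}(\tau_i\sigma)\}$. The increment in \eqref{eq:score} is at most one, so the true child has score at least $X_i(\sigma)-1>x_2$. It therefore makes a request, and $a_i(\sigma)$ is a child of maximal score. The choice $\tau_i$ would not have increased the score, so this child is not the true one. This proves (ii).

Take $r=\lceil2\log_2(nM)\rceil$. By \eqref{eq:count}, the probability that $X_k(\tau_{>k})>x_3+r$ for some input and some $k$ is at most $2^{(nM)^2}\cdot n\cdot2^{-2^r}/(nM)<1$. Fix values of all the random variables for which this does not happen.

At coordinate $i$, choose $a_i=a_i(\tau_{>i})$. The later labels determine $\tau_{>i}$, and the earlier labels determine $(\bar p_j,c_j)_{j<i}$ and $\bar p_i$. These are measurable quantities with finitely many values, so $a_i$ is a measurable function of $y_{-i}$. Summing \eqref{eq:score} along the path of the root gives
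\[
 \sum_{i=b+1}^k(c_{i,a_i}-\bar h_i-\theta_i)=X_k(\tau_{>k})\le x_3+r
 \le\frac{\log(32eM/\delta)}\beta+11\log(nM)-7.
\]
Finally, $\ell_{i,a_i}\le c_{i,a_i}$ and $32e\le90$. By \eqref{eq:discretize}, replacing $\bar h_i,\bar v_i$ by $h_i,v_i$ costs at most $2+18\beta<7$ in total.
\end{proof}

For infinite classes we need a second use of the tree. It lets almost every predictor learn its own tag once an unlikely event has occurred. Return to a general interval and alphabet. Suppose each node has an event $E_i(\sigma)$ determined by the variables in its subtree, with empty events at the leaves. Give the leaves score zero. A node with a child of score at least two \emph{guesses} the first $s$ that maximizes $X_{i-1}(s\sigma)$. All other nodes abstain. A guess is \emph{wrong} if $s\ne\tau_i$. Set
\begin{equation}\label{eq:guess}
 X_i(\sigma)=\max\bigl\{X_{i-1}(\tau_i\sigma)+\one\{\text{the node makes a wrong guess}\},\ 2\cdot\one_{E_i(\sigma)}\bigr\}.
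\end{equation}
The decision at $(i,\sigma)$ uses only the tags $\tau_t$ and the events $E_t(\cdot)$ with $t<i$.

\begin{lemma}[Detecting a rare event]\label{lem:alarm}
Suppose that $E_{i-1}(\tau_i\sigma)\subseteq E_i(\sigma)$ and $\Prob(E_i(\sigma))\le(2nK)^{-2}$ at every node with $i>b$. If the node $(i,\sigma)$ abstains, then $E_{i-1}(\tau_i\sigma)$ has not occurred. For every integer $r\ge0$, the path of the root contains more than $1+r$ wrong guesses with probability at most $2^{-2^r}/(nK)$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:guess}. Put $\rho=(2nK)^{-2}$. We show by induction on $i$ that $\Prob(X_i(\sigma)\ge2)\le2\rho$. Suppose that $X_i(\sigma)\ge2$ and $E_i(\sigma)$ fails. Then all events on the path of $(i,\sigma)$ fail, so two nodes of this path make wrong guesses. Each has a child outside the path with score at least two. These two children have disjoint subtrees, and there are at most $(nK)^2$ such pairs. Hence
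\[
 \Prob(X_i(\sigma)\ge2)\le\rho+(nK)^2(2\rho)^2=2\rho.
\]
The scores are integers, so condition (i) of Lemma~\ref{lem:square} holds with $x=1$. A score that exceeds both $2$ and the score of the true child results from a wrong guess. It then exceeds the score of the true child by one, and the guessed child scores at least as much as the true child. This is condition (ii). Since the score of the root bounds the number of wrong guesses on its path, Lemma~\ref{lem:square} completes the proof.
\end{proof}

\section{Proofs of the oracle inequalities}\label{sec:proofs}

In the first two subsections, put $\Lambda=\log(nM)\ge\log4$ and $g(x)=\sqrt{x\log(nM/x)}$. The function $g$ is increasing on $[0,n/4]$.

\subsection{Online rules}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We may assume $\Lambda\le n$, since otherwise every rule satisfies the bound. Cut $[n]$ into successive intervals with thresholds $R=\Lambda,4\Lambda,16\Lambda,\ldots$. An interval ends as soon as the sum of its variances $v_i$ exceeds $R$, or at coordinate $n$. A threshold $R>\Lambda$ is used only if $R<4V\le n$. The labels before $i$ determine the start and the threshold of the interval containing $i$.

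On an interval that starts at $b+1$ with threshold $R$, use the choices of Lemma~\ref{lem:round} with
\[
 \delta=\frac Rn,\qquad\beta=\frac{G(R)}{17R},\qquad\text{where}\quad G(R)=\sqrt{R\log\frac{90nM}R}.
\]
Since $\log(90nM/R)\le4.25\Lambda\le4.25R$, we have $\beta\le1/8$. This defines one deterministic proper LOO rule.

The function $G$ is increasing on $(0,n]$. Also $G(\Lambda)\ge0.99\Lambda$, because $\log(\Lambda/90)\le\Lambda/90$. The variances on the interval sum to at most $R+1/4$. By \eqref{eq:round}, the interval contributes at most
\[
 8.5\,\beta R+17G(R)+11\Lambda\le29G(R)
\]
to $\sum_i(\ell_{i,a_i}-h_i)$. For $R\le n$ we have $\log(90nM/R)\ge\log180$, which implies $G(R/4)\le0.6\,G(R)$. The total is therefore at most $73G(R_{\mathrm{last}})$, where $R_{\mathrm{last}}$ is the final threshold. If $R_{\mathrm{last}}=\Lambda$, then $G(R_{\mathrm{last}})\le2.1\Lambda$. Otherwise $G(R_{\mathrm{last}})\le G(4V)\le\sqrt{10}\,g(V)$, since $nM/V\ge8$ and $22.5\le8^{3/2}$. In both cases the total is at most $2^8(g(V)+\Lambda)$.
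\end{proof}

\subsection{Finite classes}

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
Apply Theorem~\ref{thm:online} to the rule of Lemma~\ref{lem:ada}. Write $\rho=\sum_ih_i-L_n^*$ and $W=L_n^*(n-L_n^*)/n=nw$. The function $x(n-x)/n$ is concave and $1$-Lipschitz on $[0,n]$, so
\[
 V\le\sum_ih_i(1-h_i)\le\frac{(L_n^*+\rho)(n-L_n^*-\rho)}n\le W+|\rho|.
\]
If $V\le W$, then $g(V)\le g(W)$. If $V=W+x$ with $x>0$, then
\[
 g(V)^2\le g(W)^2+x\log\frac{nM}x\le g(W)^2+|\rho|\Lambda+1.
\]
Since $2^8\sqrt{|\rho|\Lambda}\le|\rho|+2^{14}\Lambda$, Theorem~\ref{thm:online} gives
\[
 \sum_i\ell_{i,a_i}-L_n^*\le\rho+|\rho|+2^8g(W)+(2^{14}+2^9)\Lambda.
\]
Lemma~\ref{lem:ada} gives $\rho+|\rho|\le4g(W)+15\Lambda$. The right side is thus at most $2^{15}(g(W)+\Lambda)$, and multiplying by $B/n$ proves \eqref{eq:experts}.

For the last assertion we may assume $\log M\le n$. As $w\le1/4$, we have $w\log(M/w)\le\frac14\log(4M)\le\log M$. As $\log n\le\sqrt n$, we have $\Lambda/n\le3\sqrt{(\log M)/n}$.
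\end{proof}

\subsection{Infinite classes}

We now prove Theorem~\ref{thm:infinite}. A finite cover of the class depends on the labels, while a tag must be computable by the other predictors. We therefore give each block of coordinates a cover built from the labels outside it. Only a few blocks of each length receive a poor cover, and inside them we pass to shorter blocks.

Put $\Gamma=\log_2n$, let $Q$ be the largest integer with $2^Q\le\sqrt n/(8\Gamma^3)$, and put $\eta_l=2^l\Gamma^3/\sqrt n$. If $Q<1$, the theorem holds trivially for a large enough $C$. So assume $Q\ge1$. Then $Q\le\Gamma$, and $\eta_l\le1/8$ for $l\le Q$. The only \emph{block} of level $0$ is $[n]$. Split each block into two intervals of nearly equal length to obtain the next level, up to level $Q$. Level $l$ has $2^l$ blocks, each of length at most $2^{1-l}n$. Let $I_l(i)$ be the block of level $l$ containing $i$.

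\paragraph{Step one. Give each block a list of experts.}
For $T\subseteq[n]$, go through $\F$ in order, and keep an expert if it differs from each expert already kept by more than $\alpha$ in normalized loss at some coordinate of $T$. The resulting set $\mathcal N_T$ is a measurable function of the labels in $T$ and has at most $2^D$ members. Every expert is within $\alpha$ of one member of $\mathcal N_T$ throughout $T$.

The list of $[n]$ consists of $f^{(1)}$. The list of a block $I$ of level $l\ge1$ consists of the experts in its parent's list and in all sets $\mathcal N_T$, where $T$ is a union of at most $D$ other blocks of level $l$. It depends only on the labels outside $I$. It has at most $1+Q(2n)^D\le m$ members, where $m=(2n)^{D+1}$. We order it by index and pad it to length $m$ by repetition.

Fix a sample and an expert $a^*$. Call a block of level $l\ge1$ \emph{good} if some member of its list is within $2\alpha$ of $a^*$ in normalized loss throughout the block, and \emph{bad} otherwise. We claim that
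\begin{equation}\label{eq:bad}
 \text{each level has at most $D$ bad blocks.}
\end{equation}
Suppose there are $D+1$. For each of the $2^{D+1}$ unions $T$ of these blocks, choose $a_T\in\mathcal N_T$ within $\alpha$ of $a^*$ on $T$. If $T\ne T'$, then, after exchanging their names if necessary, one of these blocks $I$ lies in $T'$ but not in $T$. So $a_T$ is in the list of $I$, and it differs from $a^*$ by more than $2\alpha$ at some $i\in I$. At this coordinate it differs from $a_{T'}$ by more than $\alpha$. We have found $2^{D+1}$ experts that are $\alpha$-separated, a contradiction.

Let $z_i^l=(z_{i,a}^l)_{a\in[m]}$ be the normalized losses at $i$ of the list of $I_l(i)$, rounded up to multiples of $1/n$. The lists are nested, so $\min_az_{i,a}^l$ is nonincreasing in $l$. The \emph{tag of level $j$} at $i$ is the tuple $\tau_i^j\in[m]^j$ of the first minimizers of $z_i^1,\ldots,z_i^j$. Call the array $z=(z_i^l)$ the \emph{input}. There are at most $(n+1)^{(Q+1)nm}$ inputs. For every $l$,
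\begin{equation}\label{eq:known}
 y_{-i}\text{ determines the list of $I_l(i)$ and the vectors $z_t^l$ with }t\in I_l(i)\setminus\{i\}.
\end{equation}

\paragraph{Step two. Combine the levels.}
A \emph{plan} of level $l$ is a sequence of integers $\pi=(\pi_0,\ldots,\pi_l)$ with $0=\pi_0\le\pi_1\le\cdots\le\pi_l$ and $\pi_j\le j$. It describes a predictor that, at level $j$, is told the best member of the list of level $\pi_j$.

By induction on $l\ge1$ we define a probability vector $q_i^\pi$ on $\{0,\ldots,m\}$ for each plan and each coordinate. Given numbers $\xi_i^1,\ldots,\xi_i^Q\in[0,1]$, let $e_i^j$ be the draw from $q_i^{(\pi_0,\ldots,\pi_j)}$ obtained by inverting its distribution function at $\xi_i^j$. For $0\le s\le j\le l$, define
\begin{equation}\label{eq:cascade}
 c_i^\pi(s,s)=\min_az_{i,a}^s,\qquad
 c_i^\pi(s,j)=
 \begin{cases}
  c_i^\pi(s,j-1),&e_i^j=0,\\
  z^j_{i,e_i^j},&e_i^j\ne0,
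 \end{cases}
 \quad(j>s).
\end{equation}
Since $c_i^\pi(s+1,s+1)\le c_i^\pi(s,s+1)$, the value $c_i^\pi(s,j)$ is nonincreasing in $s$. The \emph{cost} of the plan is $c_i^\pi=c_i^\pi(\pi_l,l)$.

If $\pi_l=l$, let $q_i^\pi$ be the point mass at $0$. If $\pi_l<l$, put $\tilde c_i^\pi=c_i^\pi(\pi_l,l-1)$. In this case let $q_i^\pi$ be given by Lemma~\ref{lem:share} on $I_l(i)$, with rate $\eta_l$ and costs
\[
 z_{t,0}=\E\,\tilde c_t^\pi,\qquad z_{t,a}=z_{t,a}^l\quad(a\in[m]).
\]
Here $\E$ integrates over independent uniform values of the numbers $\xi_t^j$. With this notation $\E c_i^\pi=\langle q_i^\pi,z_i\rangle$. By induction, $q_i^\pi$ depends only on the vectors $z_t^j$ with $j\le l$, $t\in I_j(i)$, and $t<i$.

\paragraph{Step three. Test the random draws.}
For each level $j\ge1$, each coordinate $i$, and each possible sequence of tags of level $j$ on the coordinates of $I_j(i)$ after $i$, take an independent uniform variable. These variables form the \emph{table} of level $j$. On a given input, $\xi_i^j$ is the entry indexed by the actual tags. By \eqref{eq:known}, the predictor at $i$ can find this entry.

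For a plan $\pi$ of level $l$ with $\pi_l<l$, consider the two pairs
\begin{equation}\label{eq:statistics}
 (F_i,\nu_i)=(c_i^\pi-\tilde c_i^\pi,\ 1-q_{i,0}^\pi)
 \qquad\text{and}\qquad(F_i,\nu_i)=(c_i^\pi,\ 1).
\end{equation}
In both cases $F_i\in[-1,1]$ is a function of $\xi_i^{\pi_l+1},\ldots,\xi_i^l$. Let $F_i^j$ be its integral over $\xi_i^{j+1},\ldots,\xi_i^l$, so that $F_i^l=F_i$ and $F_i^{\pi_l}=\E F_i$. Put
\[
 H=\log\bigl(8n^4(Q+1)^Qm^{2Q}\bigr)\le CD\Gamma^2.
\]
Let $I$ be a block of level $l$, and let $1\le j\le l$. We say that the \emph{alarm} $(I,j)$ has sounded by time $i$ if
\begin{equation}\label{eq:test}
 \sum_{t\in J}(F_t^j-F_t^{j-1})>\frac{\eta_l}\Gamma\sum_{t\in J}\nu_t+\frac{\Gamma H}{\eta_l}
\end{equation}
for some plan of level $l$ with $\pi_l<j$, one of the pairs \eqref{eq:statistics}, and some interval $J\subseteq I\cap[i]$.

Fix an input and condition on the tables of levels below $j$. The summands on the left of \eqref{eq:test} are then independent, centered, and at most $2$ in absolute value. Each has second moment at most the conditional second moment of $F_t$. This is at most $\nu_t$, since for the first pair $F_t=0$ whenever $e_t^l=0$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and the exponential Markov inequality with parameter $\eta_l/\Gamma$ show that \eqref{eq:test} has probability at most $e^{-H}$. The alarm therefore sounds with probability at most
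\begin{equation}\label{eq:rare}
 2n^2(Q+1)^Qe^{-H}=(2nm^Q)^{-2}.
\end{equation}

\paragraph{Step four. Define one deterministic rule.}
For the alarm $(I,j)$, use the tree of $I$ with alphabet $[m]^j$ and tags $\tau_i^j$. Let $E_i(\sigma)$ be the event that the alarm sounds by time $i$ when the tables are read as though the tags of level $j$ in $I$ after $i$ were $\sigma$. This is well defined, because \eqref{eq:test} reads only tables of levels at most $j$, and a tag of level $j$ contains the tags of the lower levels.

Given the input and the lower tables, distinct nonleaf nodes correspond to distinct entries of the table of level $j$. The event $E_i(\sigma)$ is determined by the entries on the path of $(i,\sigma)$, and it contains $E_{i-1}(\tau_i\sigma)$. The bound \eqref{eq:rare} holds for each $\sigma$ by the same proof. Thus Lemma~\ref{lem:alarm} applies.

There are at most $2^{Q+1}Q\le n$ alarms. Choose an integer $r\le CD\Gamma$ such that $2^{2^r}$ is at least the number of inputs. By a union bound we can fix all tables so that, on every input, each alarm has at most $1+r$ wrong guesses on the path of its root. Call coordinate $i$ \emph{faulty} if, for some alarm $(I_l(i),j)$, its node on this path makes a wrong guess. The number of faulty coordinates is at most
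\begin{equation}\label{eq:faulty}
 2^{Q+1}Q(1+r)\le CD\sqrt n.
\end{equation}

Let $\Pi_i^l$ be the largest $j$ such that an alarm $(I_{l'}(i),j)$ with $l'\le l$ has sounded by time $i-1$, and let $\Pi_i^l=0$ if there is none. Then $(\Pi_i^0,\ldots,\Pi_i^l)$ is a plan. Write $Y_i^l$ for its cost at $i$. The rule tries to choose the expert that gives the cost $Y_i^Q$ in \eqref{eq:cascade}.

To do so, the predictor at $i$ computes the decision of its node for every alarm $(I_l(i),j)$. This uses only vectors $z_t^{j'}$ with $j'\le l$ and $t\in I_{j'}(i)\setminus\{i\}$, so it is possible by \eqref{eq:known}. If the node abstains, the predictor declares that the alarm has not sounded by time $i-1$. If it guesses $s$, the predictor declares that the alarm has sounded exactly when $E_{i-1}(s\tau_{>i}^j)$ holds. From these declarations it forms a plan $\pi$ of level $Q$ and computes the draws $e_i^j$. If $e_i^j\ne0$ for some $j>\pi_Q$, it takes the largest such $j$ and chooses member $e_i^j$ of the list of $I_j(i)$. Otherwise it chooses from the list of level $\pi_Q$. For $\pi_Q\ge1$ it takes the minimizer named by the first guessed tag of that level, and for $\pi_Q=0$ it takes $f^{(1)}$.

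This is a deterministic proper LOO rule. If $i$ is not faulty, then all its guesses are correct, and so are all its declarations by Lemma~\ref{lem:alarm}. Its normalized loss is then at most $Y_i^Q$.

\paragraph{Step five. Bound the cost on one block.}
We claim that for every block $I$ of level $l\ge1$,
\begin{equation}\label{eq:block}
 \sum_{i\in I}Y_i^l\le
 \min\Bigl\{\sum_{i\in I}Y_i^{l-1},\ \min_{a\in[m]}\sum_{i\in I}z_{i,a}^l+6\eta_l|I|\Bigr\}
 +\frac{CD\Gamma^6}{\eta_l}.
\end{equation}
Each of $\Pi_i^1,\ldots,\Pi_i^l$ is nondecreasing in $i\in I$. So $I$ splits into at most $Q^2+1$ intervals on which the plan is constant. Fix one of them, with plan $\pi$, and let $J$ be this interval without its last coordinate. The removed coordinate costs at most one.

If $\pi_l=l$, then $Y_i^l=\min_az_{i,a}^l$ on $J$. This is at most $Y_i^{l-1}$ and at most every $z_{i,a}^l$. If $\pi_l<l$, then no alarm $(I,j)$ with $j>\pi_l$ has sounded by the end of $J$. Adding the negations of \eqref{eq:test} over $\pi_l<j\le l$ gives, for both pairs in \eqref{eq:statistics},
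\[
 \sum_{i\in J}F_i\le\sum_{i\in J}(\E F_i+\eta_l\nu_i)+\frac{\Gamma^2H}{\eta_l}.
\]
Apply Lemma~\ref{lem:share} with $a=0$ for the first pair and with $a\in[m]$ for the second. Since $\log(4n(m+1))\le H$, we obtain
\[
 \sum_{i\in J}c_i^\pi\le\sum_{i\in J}\tilde c_i^\pi+\frac{2\Gamma^2H}{\eta_l},
 \qquad
 \sum_{i\in J}c_i^\pi\le\sum_{i\in J}z_{i,a}^l+6\eta_l|J|+\frac{2\Gamma^2H}{\eta_l}.
\]
On $J$ we have $c_i^\pi=Y_i^l$ and $\tilde c_i^\pi=c_i^\pi(\pi_l,l-1)\le c_i^\pi(\pi_{l-1},l-1)=Y_i^{l-1}$. Summing over the intervals proves \eqref{eq:block}.

\paragraph{Step six. Compare with a fixed expert.}
Fix $a^*$. Partition $[n]$ into the maximal good blocks and the remaining blocks of level $Q$. By \eqref{eq:bad}, there are at most $D$ blocks of the second kind. A maximal good block has level one or has a bad parent, so there are at most $2D$ of them on each level. Use the second bound of \eqref{eq:block} on each maximal good block and the first bound on all its descendants. This gives
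\begin{align*}
 \sum_{i=1}^nY_i^Q-\sum_{i=1}^n\ell_{i,a^*}
 &\le2\alpha n+1+2^{1-Q}Dn
  +\sum_{l=1}^Q\Bigl(2D\cdot6\eta_l\cdot2^{1-l}n+2^l\,\frac{CD\Gamma^6}{\eta_l}\Bigr)\\
 &\le2\alpha n+CD\Gamma^4\sqrt n.
\end{align*}
Add the faulty coordinates using \eqref{eq:faulty}, take the infimum over $a^*$, and multiply by $B/n$. This proves the first assertion of Theorem~\ref{thm:infinite}.

For the second, take $\alpha=1/n$. The members of an $\alpha$-separated set have distinct patterns $\one\{\ell_{i,a}>t/n\}$, where $i\in[n]$ and $t\in\{0,\ldots,n-1\}$. Sauer's lemma~\cite{sauer} allows at most $(n^2+1)^d$ patterns, so we may take $D=\lceil3d\log_2n\rceil$. \qed

\section{Discussions}\label{sec:discussion}

We first prove minimax optimality. The lower bound is the construction of~\cite[Section~6]{gq}, included for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, the excess is always at most $B$. By monotonicity we may replace $w$ in \eqref{eq:experts} by $\bar w=\min\{r/B,1/4\}$. If $n\le M^c$, use $\log(nM)\le(c+1)\log M$ together with
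\begin{equation}\label{eq:simple}
 x\log\frac Mx\le x\log(nM)+\frac1n\qquad(x\ge0).
\end{equation}
If $r\ge BM^{-c}$, use $\log(M/\bar w)\le(c+3)\log M$ and
\[
 \log(nM)\le(c+1)\log M+\log\frac{nr}B\le(c+1)\log M+\sqrt{\frac{nr}B}.
\]

For the lower bound, put $q=\min\{n,\lfloor\log_2M\rfloor\}$ and $s=\max\{1,\lfloor nr/(Bq)\rfloor\}$. Since $qs\le n$, we can choose $q$ disjoint intervals of length $s$. Take the $2^q$ experts that predict a constant from $\{u_0,u_1\}$ on each interval and $u_0$ elsewhere, and repeat one of them to reach $M$ experts. Draw the labels independently and uniformly from $\{t_0,t_1\}$ on the intervals, and use $t_0$ elsewhere. Then $\Lopt=0$ if $s=1$, and $\Lopt\le Bqs/n\le r$ otherwise.

Any proper rule, randomized or not, makes $s/2$ mistakes per interval in expectation. The best expert makes $(s-|Z|)/2$, where $Z$ is a sum of $s$ independent signs. Khintchine's inequality gives $\E|Z|\ge\sqrt{s/3}$, so some sample has expected excess at least $Bq\sqrt s/(2\sqrt3\,n)$. The bounds $q\ge\frac12\min\{n,\log M\}$ and $s\ge\max\{1,nr/(2Bq)\}$ show that this is at least a universal multiple of \eqref{eq:rate}.
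\end{proof}

\paragraph{Deterministic auctions.}
Consider a seller with unlimited supply of any number of goods and a family of $M$ menus. A bidder of type $y$ who faces menu $a$ takes a preferred option, with ties broken in a fixed measurable way, and pays $\operatorname{pay}(a,y)\in[0,B]$. The valuations may be arbitrary. Let $\mathrm{OPT}$ be the revenue of the best single menu on the $n$ bidders. Apply Theorem~\ref{thm:experts} to the loss $B-\operatorname{pay}(a,y)$ and offer menu $a_i(y_{-i})$ to bidder $i$. The mechanism is deterministic. It is truthful in dominant strategies, because no bidder affects her own menu. Here $w\le\mathrm{OPT}/(nB)$, so by \eqref{eq:experts} and \eqref{eq:simple} its revenue is always at least
\[
 \mathrm{OPT}-C\Bigl(\sqrt{B\cdot\mathrm{OPT}\cdot\log(nM)}+B\log(nM)\Bigr).
\]
Balcan, Blum, Hartline, and Mansour~\cite{bbhm} obtained guarantees of this form, with $\log M$ in place of $\log(nM)$, from randomized mechanisms.

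\medskip
Our rules are not computationally efficient. The two conjectures of~\cite{gq} concern losses that are monotone in the absolute error, and we do not settle them. For general losses, the following questions remain open.

\paragraph{Question 1 (Very small comparator loss).}
Does \eqref{eq:rate} hold for every bounded loss when both $B/r$ and $n$ are superpolynomial in $M$? In this range the bound of~\cite{gq}, for the losses it covers, is sharper than ours by logarithmic factors. The simplest open case is a table of bits with a zero column. We prove $O(\log(nM))$ mistakes there, while randomized rules make $O(\log M)$ in expectation.

\paragraph{Question 2 (The square root of the dimension).}
Can the factor $d$ in Theorem~\ref{thm:infinite} be replaced by $\sqrt d$? Our proof pays one square root for the number of bad blocks and another for the length of a tag.

\section*{AI use disclosure}

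This paper, including its proofs, was produced by Claude, an AI model developed by Anthropic. It has not been checked by a human referee or a proof assistant.

\end{document}
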